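# Exact thresholds for 2-contraction of Thomas' system and the limit of small-gain certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-gain theorem for 2-contraction of Angeli, Martini, Innocenti and Tesi was tested on Thomas' system $\dot x_i=-bx_i+\sin x_{i+1}$, where it requires $b>0.575$ in dimension 3 and $b>0.841$ in dimension 4. This paper determines how far these bounds can be lowered on the invariant cube, in every dimension $n\ge3$. Optimized over partitions of the coordinates into two groups, state-dependent quadratic storage functions and quadratic weights, the small-gain test succeeds exactly when $b>\cos(\pi/n)$. The system itself is 2-contracting, in some state-dependent metric, exactly when $b>\cos^2(\pi/n)$ if $n\ge4$, and exactly when $b>b_3\approx0.32899$ if $n=3$. The number $b_3$ is a Hopf bifurcation value, so in dimension 3 all solutions converge until this bifurcation is reached. The main tool is a modular criterion for loops of three first-order stages with possibly non-monotone nonlinearities, in which gains are measured through concave weights.

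## 1 Introduction

A system with several equilibria cannot contract all distances, but it may contract all areas. Muldowney [1] expressed this property through the second additive compound of the Jacobian and showed that it excludes periodic orbits. Li and Muldowney [2,3] allowed state-dependent metrics and deduced convergence to equilibria. The property is now called 2-contraction [4].

Angeli, Martini, Innocenti and Tesi [5] made its verification modular. For a feedback interconnection they split the compound equation into three subsystems and impose a small-gain condition on their $\mathcal L_2$ gains. Later work treats other norms [6] and larger networks [7].

The conservatism of the method is measured in [5] mainly on Thomas' cyclically symmetric system [8,9]. In dimension 3 the test requires $b>0.575$. To my knowledge the best bound obtained by any compound-matrix method is $b>0.442$, see [7, Section 6]. Numerically, solutions keep converging until a Hopf bifurcation near $b=0.329$. This leaves open how much of the gap is due to the use of gains, and how much to 2-contraction itself.

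Loops of first-order stages also have a classical stability theory, built on the secant criterion [10,11]. Local stability of a negative feedback loop does not by itself exclude periodic orbits [12]. Thomas' system has two further difficulties. The sign of its feedback changes with the state, and new equilibria appear before the Hopf bifurcation.

The present paper answers the question in every dimension. Small-gain certificates for two groups of coordinates stop exactly at $b=\cos(\pi/n)$. The exact threshold of 2-contraction is $\cos^2(\pi/n)$ for $n\ge4$, and the Hopf value for $n=3$.

The case $n=3$ needs a state-dependent metric. As observed in [5, Remark 4], the derivative of such a metric couples the computation of the gains. For loops of three first-order stages we remove this coupling by a concavity condition, without lowering the secant constant 8.

Section 2 collects definitions and preliminary facts. Section 3 gives the lower bound for small-gain certificates, and Section 4 the new criterion. Section 5 derives the exact thresholds, and Section 6 concludes. The theorems are proved in the Appendix.

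## 2 Problem formulation and preliminary results

Let $\dot x=f(x)$ be a $\mathcal C^2$ system with Jacobian $J(x)$, and let $\mathcal X$ be compact and forward invariant. Denote by $\Psi(t,x)$ the transition matrix of
$$\dot\delta=J^{[2]}(x(t))\,\delta \tag{1}$$
along the solution starting at $x$. The eigenvalues of $J^{[2]}$ are the sums $\lambda_i+\lambda_j$, $i<j$, of eigenvalues of $J$.

**Definition 1.** The system is *2-contracting on $\mathcal X$* if there are $\varepsilon>0$ and a symmetric positive definite matrix $P(x)$, of class $\mathcal C^1$ near $\mathcal X$, such that
$$J^{[2]}(x)^TP(x)+P(x)J^{[2]}(x)+\dot P(x)\le-\varepsilon I,\qquad x\in\mathcal X. \tag{2}$$

This is the property certified in [5]. It forces $J^{[2]}$ to be Hurwitz at every equilibrium in $\mathcal X$. The following converse is standard, and we include its short proof.

**Proposition 1.** *The system is 2-contracting on $\mathcal X$ if and only if $\Psi(t,x)\to0$ as $t\to\infty$ for every $x\in\mathcal X$.*

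*Proof.* Inequality (2) gives exponential decay of $\delta^TP\delta$.

Conversely, each $x$ has a time $T_x\ge1$ and a neighbourhood on which $\|\Psi(T_x,\cdot)\|<1/2$. A finite subcover and the cocycle property give exponential decay, uniformly on $\mathcal X$. Choose $T$ with $\|\Psi(T,\cdot)\|\le1/2$ on $\mathcal X$, and set
$$P(x)=\int_0^T\Psi(t,x)^T\Psi(t,x)\,dt.$$
The left side of (2) equals $\Psi(T,x)^T\Psi(T,x)-I\le-\frac34I$. ∎

In particular, $\Psi(t,x)\to0$ along any solution that tends to an equilibrium where $J^{[2]}$ is Hurwitz. Convergence of solutions will follow from a published result.

**Proposition 2** (Li and Muldowney [2,3]). *Let $\Omega$ be open, convex and forward invariant. Suppose (2) holds on a compact set $K\subset\Omega$ that absorbs every compact subset of $\Omega$. Then every nonwandering point in $\Omega$ is an equilibrium. In particular, if there are finitely many equilibria, every solution in $\Omega$ converges to one of them.*

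Thomas' system of dimension $n\ge3$ is
$$\dot x_i=-bx_i+\sin x_{i+1},\qquad i\in\mathbb Z_n,\quad b>0. \tag{3}$$
Put $r=1/b$. For this system $\mathcal X$ always denotes the invariant cube $[-r,r]^n$. The Jacobian satisfies
$$\det(sI-J(x))=(s+b)^n-\prod_i\cos x_i. \tag{4}$$
After rescaling time, (3) becomes
$$\dot x_i=-x_i+g(x_{i+1}),\qquad g(y)=r\sin y. \tag{5}$$

Equilibria correspond to fixed points of the $n$-th iterate of $g$. This iterate is bounded and analytic, so they are finitely many. Every larger concentric cube is absorbing, and (2) extends to a slightly larger cube by continuity. Hence 2-contraction on $\mathcal X$ implies convergence of all solutions in $\mathbb R^n$.

Call a state *mixed* if $\min_ix_i\le0\le\max_ix_i$. If $1<r<\pi$, then $g$ is concave on $[0,r]$ with $g'(0)>1$ and $g(r)>0$. It therefore maps $[\epsilon,r]$ into itself for all small $\epsilon>0$. Since (5) commutes with $x\mapsto-x$, we obtain the following alternative.

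**(A)** *For $1<r<\pi$, a solution in $\mathcal X$ either is mixed for all $t\ge0$, or, up to a change of sign, enters a forward invariant box $[\epsilon,r]^n$ with $\epsilon>0$.*

## 3 A lower bound for small-gain certificates

Partition the coordinates into two nonempty groups. As shown in [5], equation (1) becomes
$$\begin{aligned}
\dot\delta_j&=J_{jj}^{[2]}\delta_j+B_j\delta_{12},\qquad j=1,2,\\
\dot\delta_{12}&=(J_{11}\oplus J_{22})\delta_{12}+G_1\delta_1+G_2\delta_2 .
\end{aligned}\tag{6}$$
Here $\delta_j$ is indexed by pairs of coordinates inside group $j$, and $\delta_{12}$ by pairs meeting both groups. The matrices $B_j,G_j$ depend linearly on the off-diagonal blocks of $J$. If group $j$ has a single element, all terms involving $\delta_j$ are omitted.

Write $|v|_Q^2=v^TQv$.

**Definition 2.** A *small-gain certificate* on $\mathcal X$ consists of a partition, positive definite $\mathcal C^1$ matrices $P_1(x),P_2(x),P_{12}(x)$, positive definite continuous weights $Q_1(x),Q_2(x),Q_{12}(x)$, and constants $\gamma_j,\eta_j\ge0$ with
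$$\gamma_1^2\eta_1^2+\gamma_2^2\eta_2^2<1.$$
For all $x\in\mathcal X$ and all $\delta$, the derivatives along (6) must satisfy
$$\begin{aligned}
\tfrac{d}{dt}|\delta_j|_{P_j}^2&\le-|\delta_j|_{Q_j}^2+\gamma_j^2|\delta_{12}|_{Q_{12}}^2,\\
\tfrac{d}{dt}|\delta_{12}|_{P_{12}}^2&\le-|\delta_{12}|_{Q_{12}}^2+\eta_1^2|\delta_1|_{Q_1}^2+\eta_2^2|\delta_2|_{Q_2}^2 .
\end{aligned}\tag{7}$$

Both nonlinear tests of [5] are special cases with identity weights. As in [5], a certificate yields (2) through the function
$$|\delta_{12}|^2_{P_{12}}+\sum_j(\eta_j^2+\epsilon)|\delta_j|^2_{P_j}, \tag{8}$$
with $\epsilon>0$ small.

**Theorem 1.** *For every $n\ge3$, system (3) has a small-gain certificate on $\mathcal X$ if and only if $b>\cos(\pi/n)$.*

The number $\cos(\pi/n)$ is the classical secant bound for a negative feedback loop. At the origin the feedback in (3) is positive, but the gains cannot detect its sign.

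**Remark 1.** For the partitions and identity weights used in [5], state-dependent storage functions bring no improvement. To see this, evaluate (7) at $x=0$, on the steady state of each subsystem under a constant input.

- For $n=3$ and $\beta=4b^2$, this gives $\gamma_1^2\ge\beta^{-1}$ and $\eta_1^2\ge\beta^{-1}+\beta^{-2}$. Hence $\beta^3>\beta+1$, that is, $b>0.5754\ldots$
- For $n=4$ and the groups $\{1,3\},\{2,4\}$, it gives $\gamma_j^2,\eta_j^2\ge1/(2b^2)$. Hence $b>2^{-1/4}=0.8408\ldots$

These are the values found numerically in [5].

## 4 Modular 2-contraction of three-stage loops

Consider
$$\dot x_i=d_i\big(g_i(x_{i+1})-x_i\big),\qquad i\in\mathbb Z_3, \tag{9}$$
with $d_i>0$ and $g_i$ of class $\mathcal C^2$. Let $I_1,I_2,I_3$ be compact intervals with $g_i(I_{i+1})\subseteq I_i$. Their product is forward invariant.

**Definition 3.** Let $W_i:I_i\to(0,\infty)$ be concave and $\mathcal C^1$. A number $k_i>0$ is a *weighted gain* of stage $i$ if
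$$g_i'(y)^2\,W_{i+1}(y)\le k_i^2\,W_i(g_i(y)),\qquad y\in I_{i+1}. \tag{10}$$

This is an inequality in one variable. It involves a single nonlinearity and no derivative along solutions.

**Theorem 2.** *Suppose that, for some positive concave weights, the stages of (9) have weighted gains satisfying*
$$(k_1k_2k_3)^2<8\,\frac{(d_1+d_2)(d_2+d_3)(d_3+d_1)}{d_1d_2d_3}. \tag{11}$$
*Then (9) is 2-contracting on $I_1\times I_2\times I_3$. In particular, $k_1k_2k_3<8$ suffices for all rates $d_i$.*

**Remark 2.** The constant 8 cannot be increased. Take $d_i=1$, $g_i=-2\tanh$, $I_i=[-2,2]$ and $W_i=1$. Then $k_i=2$, and $J(0)$ has the eigenvalues $\pm\mathrm i\sqrt3$.

**Remark 3.** Constant weights give $k_i=\max|g_i'|$, and the condition $k_1k_2k_3<8$ is then the usual secant condition. The proof for general weights measures $\delta$ through an entropy maximization. The entropy has the fractional Bethe form used for approximating permanents [13], although no result from that theory is needed.

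## 5 Examples of application

### 5.1 Thomas' system in dimension 3

The function $y\cot y$ is strictly decreasing on $(0,\pi)$. Let $\theta$ be the solution of $\theta\cot\theta=-2$ in this interval, and put
$$R=\sqrt{4+\theta^2},\qquad b_3=1/R\approx0.32899 .$$
Then $R\sin\theta=\theta$ and $R\cos\theta=-2$. Evaluating $2\sin y+y\cos y$ at the two endpoints gives $2.288<\theta<2.289$. In particular $R<3.04<\pi$.

**Theorem 3.** *For $n=3$, system (3) is 2-contracting on $\mathcal X$ if and only if $b>b_3$. For every $b>b_3$, all solutions in $\mathbb R^3$ converge to equilibria. Nonconstant periodic solutions exist for values $b\le b_3$ arbitrarily close to $b_3$.*

The proof applies Theorem 2 with the explicit weight
$$W(y)=y^{\alpha}(R^2-y^2),\qquad\alpha=\theta^2/6\in(0,1). \tag{12}$$
It gives each stage the gain $2(b_3/b)^{1-\alpha/2}$, which reaches 2 exactly at the bifurcation.

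**Remark 4.** No constant matrix $P$ can give this result. For $b\le0.435$ the cube contains $(0,0,2.298)$. By (4), $J^{[2]}$ has there the eigenvalue $|\cos2.298|^{1/3}-2b>0$.

**Remark 5.** The positive orthant need not contain a unique equilibrium. At $b=1/3>b_3$, the third iterate of $g$ sends $1$ to about $2.96$ and $\pi/2$ to about $1.23$. It therefore has a fixed point in $(1,\pi/2)$, where $g$ has none. This gives equilibria off the diagonal.

### 5.2 Thomas' system in dimension 4 and higher

**Theorem 4.** *For $n\ge4$, system (3) is 2-contracting on $\mathcal X$ if and only if $b>\cos^2(\pi/n)$. In that range all solutions in $\mathbb R^n$ converge to equilibria.*

The thresholds compare as follows.

| $n$ | Small-gain test in [5] | Best small-gain certificate | 2-contraction |
|---|---|---|---|
| $3$ | $0.575$ | $1/2$ | $0.32899$ |
| $4$ | $0.841$ | $1/\sqrt2$ | $1/2$ |
| $\ge5$ | not treated | $\cos(\pi/n)$ | $\cos^2(\pi/n)$ |

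The system has several equilibria exactly when $b<1$. For $n\ge4$, small-gain certificates cover the fraction $1/(1+\cos(\pi/n))$ of the 2-contracting values in that range. This fraction decreases to $1/2$.

**Remark 6.** The arXiv version of [5] also reports the values $0.44$ for $n=3$ and $0.5$ for $n=4$, for a constant-matrix LMI imposed at all vertices $\cos x_i=\pm1$. These vertices include one with $\prod_i\cos x_i=-1$. By (4), the LMI as stated is infeasible for $b<\cos(\pi/n)$. That computation therefore does not establish the value $0.5$ for $n=4$. Theorem 4 shows that it is nevertheless the correct threshold.

### 5.3 A loop of logistic stages

In (9) take $g_i(y)=a_iy(1-y)$, with $1<a_i<4$ and arbitrary rates $d_i$. Use $I_i=[\epsilon,1-\epsilon]$ with $\epsilon$ small, and $W_i(y)=y(1-y)$. This weight comes from the Ulam–von Neumann conjugacy of the logistic map, which also suggested (12). Then
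$$\frac{g_i'(y)^2W_{i+1}(y)}{W_i(g_i(y))}=\frac{a_i(1-2y)^2}{1-a_iy(1-y)}\le a_i<4,$$
so Theorem 2 applies.

The box is absorbing in $(0,1)^3$, because $\min_i\min(x_i,1-x_i)$ grows at least exponentially while it is below $\epsilon$. By Proposition 2, every solution in $(0,1)^3$ converges. This includes parameters for which the scalar maps are chaotic. At $a_i=4$ and $d_i=1$, the equilibrium $x_i=3/4$ has the eigenvalues $\pm\mathrm i\sqrt3$, so 2-contraction fails.

## 6 Conclusions

On Thomas' system, no choice of coordinate partition, quadratic storage function or quadratic weight takes the test of [5] below $\cos(\pi/n)$. The exact threshold of 2-contraction is strictly smaller in every dimension $n\ge3$. In dimension 3 it is reached through concave weights, and it coincides with the onset of oscillations.

Convergence at $b=b_3$ is not decided here. For $n\ge4$, 2-contraction is lost at the origin, and the threshold for convergence may be lower. Whether Theorem 2 extends to longer loops with the secant constant remains open.

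## Appendix

### Proof of Theorem 1

*Necessity.* At the equilibrium $x=0$ the derivatives of the matrices $P$ vanish. So (7) reduces to real symmetric matrix inequalities, which also hold on complex vectors.

For $|\zeta|=1$, let $A_\zeta$ be $J(0)$ with both off-diagonal blocks multiplied by $\zeta$. In (6) this multiplies the input of each subsystem by $\zeta$. Input norms are unchanged, so (7) still holds. Hence (8) is a strict Lyapunov function for $A_\zeta^{[2]}$, which is therefore Hurwitz.

Let $m\ge2$ be the number of links of the loop that join different groups. The characteristic polynomial of $A_\zeta$ is $(s+b)^n-\zeta^m$. Choose $\zeta^m=-1$. Then $-b+e^{\pm\mathrm i\pi/n}$ are eigenvalues, and their sum is negative only if $b>\cos(\pi/n)$.

*Sufficiency.* Let $c=\cos(\pi/n)<b$. Index $\delta$ by two-element subsets of $\mathbb Z_n$. For $\sigma=\{i,j\}$, put $N_{\sigma\tau}=1$ if $\tau$ is $\{i+1,j\}$ or $\{i,j+1\}$, and $N_{\sigma\tau}=0$ otherwise. The entries of $J^{[2]}+2bI$ are bounded in modulus by those of $N$.

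The positive vector $z_{\{i,j\}}=|\sin(\pi(i-j)/n)|$ satisfies $Nz=N^Tz=2cz$. Young's inequality gives
$$\frac d{dt}\delta_\sigma^2\le-4b\,\delta_\sigma^2+\sum_\tau N_{\sigma\tau}\Big(\frac{z_\tau}{z_\sigma}\delta_\sigma^2+\frac{z_\sigma}{z_\tau}\delta_\tau^2\Big).$$

Use the groups $\{1,\dots,n-1\}$ and $\{n\}$, so that there are two blocks, $\delta_1$ and $\delta_{12}$. Let $t_\tau\in[0,2c]$ be the sum of $N_{\sigma\tau}z_\sigma/z_\tau$ over the indices $\sigma$ outside the block of $\tau$. Summing over either block $\mathcal B$ yields
$$\frac d{dt}\sum_{\tau\in\mathcal B}\delta_\tau^2\le-\sum_{\tau\in\mathcal B}\big(4(b-c)+t_\tau\big)\delta_\tau^2+\sum_{\tau\notin\mathcal B}t_\tau\delta_\tau^2 .$$
This is (7) with identity storage matrices, diagonal weights $4(b-c)+t_\tau$, and $\gamma_1^2=\eta_1^2=c/(2b-c)<1$. ∎

### Proof of Theorem 2

Put $D_i=d_{i+1}+d_{i+2}$. Since $D_1D_2D_3\ge8d_1d_2d_3$, the last assertion follows from the first.

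Multiplying each $W_i$ by a constant $c_i>0$ multiplies $k_i^2$ by $c_{i+1}/c_i$. The gains can thus be replaced by any triple with the same product. By (11), we may assume
$$d_ik_i^2=2\kappa\sqrt{D_iD_{i+1}}\quad\text{for all }i,\qquad0<\kappa<1. \tag{13}$$

*Step 1: a differential inequality.* Fix a solution in the box, and write $a_i=g_i'(x_{i+1})$. Let $\delta_i$ be the component of $\delta$ along $e_{i+1}\wedge e_{i+2}$. Equation (1) reads
$$\dot\delta_{i+1}=-D_{i+1}\delta_{i+1}-d_ia_i\delta_i .$$
Let $v$ solve $\dot v_{i+1}=-D_{i+1}v_{i+1}+d_i|a_i|v_i$ with $v_i(0)>|\delta_i(0)|$. Then $v_i>0$ and $|\delta_i|\le v_i$ for all $t\ge0$.

Define
$$w_i=\sqrt{W_i(x_i)},\qquad\rho_i=\frac{\sqrt{W_i(g_i(x_{i+1}))}}{w_i},\qquad z_i=\frac{v_i}{w_{i+1}w_{i+2}} .$$
Concavity gives $W_i'(x_i)(g_i-x_i)\ge W_i(g_i)-W_i(x_i)$. Together with (10), this yields
$$\frac d{dt}\log w_i\ge\frac{d_i}2(\rho_i^2-1),\qquad|a_i|\frac{w_{i+1}}{w_i}\le k_i\rho_i .$$
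Since $v_i/v_{i+1}=z_iw_{i+1}/(z_{i+1}w_i)$, it follows that
$$\frac d{dt}\log z_{i+1}\le-\frac{D_{i+1}}2-\frac{d_i\rho_i^2+d_{i+2}\rho_{i+2}^2}2+d_ik_i\rho_i\frac{z_i}{z_{i+1}} .$$

Let $p$ be any probability vector with three positive entries. Multiply by $p_{i+1}$ and sum over $i$. The terms containing $\rho_i$ are
$$d_i\Big(k_i\,p_{i+1}\frac{z_i}{z_{i+1}}\,\rho_i-\frac{1-p_i}2\,\rho_i^2\Big).$$
Maximizing each of them over $\rho_i$ gives
$$\sum_ip_i\frac d{dt}\log z_i\le-\frac12\sum_iD_ip_i+\frac12\sum_id_ik_i^2\,\frac{p_{i+1}^2\,z_i^2}{(1-p_i)\,z_{i+1}^2}. \tag{14}$$

*Step 2: the Lyapunov function.* On the closed probability simplex let
$$E(p)=\sum_i\Big(-\tfrac12p_i\log p_i+\tfrac14(1-p_i)\log(1-p_i)\Big),$$
and define
$$V(z)=\max_p\Big(\sum_ip_i\log z_i+E(p)\Big).$$
The function $V$ is Lipschitz in $(\log z_i)_i$. It differs from $\log\max_iz_i$ by at most $\max|E|$.

Every maximizer has positive entries. Indeed, replace a boundary point $p$ by $(1-\epsilon)p+\epsilon(\frac13,\frac13,\frac13)$. Up to $O(\epsilon)$, each zero entry adds $\frac\epsilon6\log\frac1\epsilon$ to the objective, and an entry equal to one subtracts the same amount. Both on an edge and at a vertex, the net change is $\frac\epsilon6\log\frac1\epsilon+O(\epsilon)$, which is positive for small $\epsilon$.

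At a maximizer, the Lagrange condition therefore gives
$$z_i^2=C\,p_i\sqrt{1-p_i}, \tag{15}$$
with $C$ independent of $i$.

*Step 3: decay.* The function $V(z(t))$ is locally Lipschitz. Take a time $t_0$ at which it is differentiable, and a maximizer $p$ at that time. The function $\sum_ip_i\log z_i(t)+E(p)$ touches it from below at $t_0$, so their derivatives agree there. Substituting (13) and (15) in (14) gives
$$\dot V\le-\frac12\sum_iD_ip_i+\kappa\sum_ip_ip_{i+1}\sqrt{\frac{D_i}{1-p_i}\cdot\frac{D_{i+1}}{1-p_{i+1}}} .$$
By the arithmetic–geometric mean inequality, the last sum is at most
$$\frac12\sum_i\frac{D_i\,p_i\,(p_{i+1}+p_{i-1})}{1-p_i}=\frac12\sum_iD_ip_i .$$
Hence $\dot V\le-\frac{1-\kappa}2\min_iD_i$ almost everywhere, and $z\to0$. The $w_i$ are bounded, so $v\to0$ and $\delta\to0$. Proposition 1 completes the proof. ∎

### Proof of Theorem 3

We use the form (5).

*Step 1: necessity and periodic solutions.* For $b<1$, let $y_*\in(0,\pi)$ solve $\sin y_*=by_*$. It is a smooth function of $b$ with negative derivative, and it equals $\theta$ at $b=b_3$.

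Put $h=g'(y_*)=y_*\cot y_*$. At the equilibrium $(y_*,y_*,y_*)$ the eigenvalues are $-1+h$ and $-1+he^{\pm2\pi\mathrm i/3}$. The last two have sum $-2-h$, which is nonnegative for $b\le b_3$. So (2) fails for these $b$.

At $b=b_3$ the eigenvalues are $-3$ and $\pm\mathrm i\sqrt3$, and the pair crosses the imaginary axis transversally. Hopf's theorem gives nonconstant periodic solutions for parameters arbitrarily close to $b_3$. These parameters satisfy $b\le b_3$ once sufficiency is proved.

For sufficiency, Theorem 1 covers $r<2$. Assume from now on that $2\le r<R$. By Proposition 1, it is enough to prove $\Psi\to0$ in both cases of (A).

*Step 2: solutions that enter $[\epsilon,r]^3$.* The weight (12) equals $R^2y^\alpha-y^{\alpha+2}$. It is positive and concave on $[\epsilon,r]$. We claim that
$$W(y)\le4(R\sin y)^\alpha,\qquad0<y<R. \tag{16}$$

Let $F(y)=\log\big(4(R\sin y)^\alpha/W(y)\big)$. The partial fraction expansion of the cotangent gives
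$$F'(y)=\alpha\Big(\cot y-\frac1y\Big)+\frac{2y}{R^2-y^2}
=\frac{2y}{R^2-y^2}\Big[1-\alpha\sum_{j\ge1}\frac{R^2-y^2}{j^2\pi^2-y^2}\Big].$$
Since $R<\pi$, every term of the sum decreases with $y$, so the bracket increases. Moreover $F(\theta)=0$ and $F'(\theta)=-3\alpha/\theta+\theta/2=0$. Thus $\theta$ is the global minimum of $F$, which proves (16).

We also have $W(g(y))\ge(r\sin y)^\alpha R^2\cos^2y$. Combining this with (16),
$$g'(y)^2W(y)\le4r^2\cos^2y\,(R\sin y)^\alpha\le4(r/R)^{2-\alpha}\,W(g(y)).$$
Each weighted gain is less than 2, and Theorem 2 gives $\Psi\to0$.

*Step 3: solutions that stay mixed.* We show that they tend to $0$. Define
$$L(x)=\sum_i\Big(r(1-\cos x_i)+\max\{0,-x_ix_{i+1}\}\Big).$$
On $\mathcal X$ this Lipschitz function lies between two positive multiples of $|x|^2$.

Solutions are analytic in time. If one coordinate vanishes identically then all do, because $r<\pi$. So along a nonzero solution all coordinates are nonzero, except at isolated times. Both (5) and $L$ are invariant under cyclic shifts and under $x\mapsto-x$. It therefore suffices to differentiate $L$ at $x=(p,q,-s)$ with $p,q,s\in(0,r]$.

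Write $g_p=g(p)$, and similarly $g_q$ and $g_s$. Then
$$\dot p=-p+g_q,\qquad\dot q=-q-g_s,\qquad\dot s=-s-g_p,$$
and the maxima in $L$ add up to $s(p+q)$. Differentiation gives
$$\dot L=T_1+T_2-g_pg_s-2ps,$$
where
$$T_1=g_p(g_q-q)-2pg_p-qg_q,\qquad T_2=s(g_q-2q)-g_qg_s-2sg_s .$$

Since $p\ge g_p/r$ and $q\ge g_q/r$,
$$T_1\le\frac1r\big((r-1)g_pg_q-2g_p^2-g_q^2\big).$$
This quadratic form is negative definite, because $(r-1)^2<8$.

If $g_s\ge s$, then $T_2\le-2sg_s$. Otherwise $s>\pi/2$, because $g(y)\ge4y/\pi$ on $[0,\pi/2]$. Concavity of $y\sin y$ on $[\pi/2,\pi]$ then gives
$$g_s\ge r\sin r\ge\min\{2\sin2,\ 3.04\sin3.04\}>0.3 .$$
On $[0,\pi]$ the function $R\sin q-2q$ is maximal at $q=\pi-\theta$. Hence $g_q-2q\le3\theta-2\pi<0.59$, and
$$T_2\le s(0.59-2g_s)\le-sg_s/30 .$$

Finally, $g(y)\ge y\sin r$ on $[0,r]$. So in both cases $\dot L\le-\mu|x|^2$ for some constant $\mu>0$, and $x(t)\to0$. By (4), $J^{[2]}(0)$ is Hurwitz for $b>1/4$. Hence $\Psi\to0$.

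This proves 2-contraction for $b>b_3$. Convergence of all solutions follows as in Section 2. ∎

### Proof of Theorem 4

By (4), the largest real part of an eigenvalue of $J^{[2]}(0)$ is
$$1+\cos(2\pi/n)-2b=2\big(\cos^2(\pi/n)-b\big).$$
This proves necessity.

Theorem 1 covers $b\ge1$. Let $\cos^2(\pi/n)<b<1$, so that $1<r<2$. By Proposition 1, it suffices to show that in both cases of (A) the solution tends to an equilibrium where $J^{[2]}$ is Hurwitz.

*Solutions that enter $[\epsilon,r]^n$.* We use the asymptotic amplitude argument of [14]. Put
$$m=\min_i\liminf_{t\to\infty}x_i,\qquad M=\max_i\limsup_{t\to\infty}x_i .$$
Variation of constants in (5) gives $[m,M]\subseteq g([m,M])$.

On $(0,2]$ we have $|d\log g/d\log y|=|y\cot y|<1$. So $g$ strictly shortens nontrivial intervals in the logarithmic scale, and $m=M=g(m)$. Since $|g'(m)|=|m\cot m|<1$, the Jacobian at the limit is Hurwitz, and so is its compound.

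*Solutions that stay mixed.* Put $u_i=\sin x_i$ and $v_i=x_i-u_i$. Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. We claim that at every mixed state of $\mathcal X$,
$$n\,u^T\Pi v=\sum_{i<j}(u_i-u_j)(v_i-v_j)\ge0. \tag{17}$$

If $n\ge5$, then $r<1/\cos^2(\pi/5)<\pi/2$. Both $\sin y$ and $y-\sin y$ increase on $[-r,r]$, so every term is nonnegative.

Let $n=4$. A pair with $x_ix_j\le0$ contributes at least $u_iv_i+u_jv_j$, and every index belongs to such a pair. A negative term requires $x_ix_j>0$. Charge it to the index $i$ of the pair with the larger $|x_i|$. Then $\pi/2<|x_i|<2$, so $|u_i|>0.9$, and the term is at least $-0.1|v_i|\ge-u_iv_i/9$. Each index is charged at most twice, which proves (17).

Write (3) as $\dot x=-bx+Su$, where $S$ is the cyclic shift, and put $y=\Pi x$. Adding $u^T\Pi v=(\Pi u)^T(y-\Pi u)\ge0$ to the derivative of $\frac12|y|^2$ gives
$$\begin{aligned}
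\tfrac12\tfrac d{dt}|y|^2&\le-b|y|^2+y^T(I+S)\Pi u-|\Pi u|^2\\
&\le-b|y|^2+\tfrac14|(I+S^T)y|^2\\
&\le\big(\cos^2(\pi/n)-b\big)|y|^2 .
\end{aligned}$$
The last step holds because $I+S^T$ is normal, with eigenvalues $1+e^{2\pi\mathrm ij/n}$, $1\le j<n$, on the range of $\Pi$.

Thus $y\to0$. Since the state stays mixed, $x\to0$, where $J^{[2]}$ is Hurwitz. This proves 2-contraction, and convergence in $\mathbb R^n$ follows as in Section 2. ∎
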